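# A short proof of the deviation bound for non-causal random fields

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Concentration inequalities turn an empirical risk into a guarantee on the true risk. For independent data, the basic tool is the inequality of [McDiarmid, 1989]; see [Boucheron et al., 2013]. Analogues are known for contracting Markov chains [Dedecker and Fan, 2015], chains with infinite memory [Alquier and Doukhan, 2026] and Gibbs fields [Külske, 2003, Chazottes et al., 2007].

Bidirectional models call for a different framework, in which each observation is a function of its neighbors on all sides and of an innovation. Such non-causal fields were introduced in [Doukhan and Truquet, 2007]. A deviation bound for them was obtained in [Garnier and Langhendries, 2020], hereafter [GL], by constructing the field as a fixed point and approximating it with finitely many innovations. The approximation costs a logarithmic factor, which persists in the journal version [Garnier and Langhendries, 2022].

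This paper gives a proof that needs neither step. We resample one innovation at a time and collect the effects in a vector. The equation of the field then bounds the Euclidean norm of this vector, which is the quantity that McDiarmid's inequality requires. The resulting bound is stronger than that of [GL], and its constant is optimal.

Section 2 describes the model. Section 3 states the result and compares it with earlier work. Section 4 proves the only lemma. Section 5 concludes and recovers the bounds of [GL], one of which needs a correction as printed.

## 2 Model

### 2.1 Probabilistic model

Let $\mathcal X$ and $E$ be Borel subsets of separable Banach spaces. All maps are measurable. We write $\|Y\|_m=(\mathbb E\|Y\|^m)^{1/m}$, and $\|Y\|_\infty=\lim_{m\to\infty}\|Y\|_m$ for the essential supremum.

Let $\xi=(\varepsilon_t)_{t\in\mathbb Z^\kappa}$ be i.i.d. with law $\mu_\varepsilon$ on $E$, and let $\mathcal B\subset\mathbb Z^\kappa$ be a set of $n_{\mathcal B}<\infty$ points. We consider a stationary $\mathcal X$-valued field $X$, with law $\mu_X$ and with $\|X_0\|_m<\infty$, such that almost surely

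$$
X_t=F\big((X_{t+s})_{s\in\mathcal B},\varepsilon_t\big),\qquad t\in\mathbb Z^\kappa. \tag{1}
$$

**Contraction hypothesis (H₁).** There are $\lambda_s\ge0$ and $\eta\ge0$ such that $\rho=\sum_{s\in\mathcal B}\lambda_s$ satisfies $\rho+\eta<1$, and

$$
\big\|F((Y_s)_{s\in\mathcal B},\varepsilon)-F((Y'_s)_{s\in\mathcal B},\varepsilon')\big\|_m\le\sum_{s\in\mathcal B}\lambda_s\|Y_s-Y'_s\|_m+\eta\|\varepsilon-\varepsilon'\|_m
$$

whenever $Y,Y'$ have law $\mu_X$ and $\varepsilon,\varepsilon'$ have law $\mu_\varepsilon$.

**Innovation moment hypothesis (H₂).** There is $V_\infty<\infty$ such that $\|\varepsilon-\varepsilon'\|_m\le V_\infty$ for all $m$, where $\varepsilon,\varepsilon'$ are independent with law $\mu_\varepsilon$.

### 2.2 Setting for the concentration inequality

Let $\bar{\mathcal B}$ and $I$ be finite non-empty subsets of $\mathbb Z^\kappa$, with $n_{\bar{\mathcal B}}$ and $n$ points respectively. Given $\Phi:\mathcal X^{\bar{\mathcal B}}\to\mathbb R$, put

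$$
S_I=\sum_{t\in I}\Phi\big((X_{t+z})_{z\in\bar{\mathcal B}}\big).
$$

When $\Phi$ is the cost of predicting a site from its neighbors, $S_I/n$ is the empirical risk.

**Lipschitz separability hypothesis (H₃).** Whenever $Y,Y'$ have law $\mu_X$,

$$
\big\|\Phi((Y_z)_{z\in\bar{\mathcal B}})-\Phi((Y'_z)_{z\in\bar{\mathcal B}})\big\|_m\le\sum_{z\in\bar{\mathcal B}}\|Y_z-Y'_z\|_m .
$$

Taking $Y$ and $Y'$ independent shows, by Fubini's theorem, that $S_I$ is integrable.

**Remark 1.** These are the hypotheses of [GL], where the solution is also taken in $L^m$. As in their proofs, we use them for every integer $m\ge1$. Appendix B, which is not otherwise needed, shows that one value of $m$ is enough everywhere except in (H₂). Note that (H₂) means $\|\varepsilon-\varepsilon'\|\le V_\infty$ almost surely. Contrary to a comment in [GL], it excludes Gaussian innovations.

## 3 Main result

### 3.1 Statement

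We first recall McDiarmid's inequality, for countably many variables and almost sure differences. The classical proof covers this form and is reproduced in Appendix A. For a countable version with sure differences, see [Kirsch and Raikov, 2017].

**Theorem 1 (McDiarmid).** *Let $Z$ be an integrable real function of countably many independent variables $(\zeta_i)$. Let $Z^i$ be obtained from $Z$ by replacing $\zeta_i$ with an independent copy. If $\sum_i\|Z-Z^i\|_\infty^2\le\sigma^2$, then for all $\theta\in\mathbb R$ and $u>0$,*

$$
\mathbb E\,e^{\theta(Z-\mathbb EZ)}\le e^{\theta^2\sigma^2/8},\qquad \mathbb P(|Z-\mathbb EZ|\ge u)\le2e^{-2u^2/\sigma^2}. \tag{2}
$$

The last bound is read as $0$ when $\sigma=0$. Our result takes the following simplified form; the full statement is Theorem 3.

**Theorem 2.** *Under (H₁), (H₂) and (H₃), for every $u>0$,*

$$
\mathbb P(|S_I-\mathbb ES_I|\ge u)\le2\exp\left(\frac{-2u^2}{n\,n_{\bar{\mathcal B}}^2V_\infty^2}\right).
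$$

The denominator is linear in $n$, as for independent data, and there is no threshold on $u$. The bound does not depend on $\kappa$, on $\mathcal B$ or on the shape of $I$.

### 3.2 Comparison with other McDiarmid inequalities

The closest work is [GL], from which we keep the idea of applying McDiarmid's inequality to the innovations. Four parts of their proof disappear:

- the fixed point theorem in a space of Lipschitz functions (their Theorem 5 and Lemma 1);
- the truncation at depth $d$, with its filling variables and multinomial expansion (their Lemmas 2 to 5);
- the count of lattice shells and the integral estimates (their Lemmas 6 and 7);
- the truncation error and the choice of $d$ (their Corollaries 1 to 3).

Measuring dependence by resampling one innovation goes back to [Wu, 2005] and, for fields, to [El Machkouri et al., 2013]. Proposition 1 of the latter paper offers another route to a bound without logarithm, with a larger constant. One would have to represent $X$ as a Bernoulli shift, prove that its dependence coefficients are summable, and then use their Cauchy–Schwarz and Burkholder estimates. Lemma 1 below bounds the required sum of squares directly.

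The way Lemma 1 absorbs a term into the left-hand side is familiar from the comparison argument of [Dobrushin, 1970], which underlies [Külske, 2003]. The factor $1/(1-\rho)$ also appears in [Dedecker and Fan, 2015] and [Alquier and Doukhan, 2026], whose settings are causal. Finally, [Chazottes et al., 2026] treat fields in which each value is determined by a finite random set of innovations, which we do not assume.

## 4 Resampling the statistic $S_I$

### 4.1 Notations

Any random element $X$ of a standard Borel space can be sampled from its conditional law given $\xi$. Precisely, there is a measurable map $H$ such that $(H(\xi,\varepsilon_*),\xi)$ has the law of $(X,\xi)$, where $\varepsilon_*$ is uniform on $[0,1]$ and independent of $\xi$ [Kallenberg, 2002, Theorem 6.10]. This general fact uses neither (1) nor the hypotheses. We may therefore assume that

$$
X=H\big((\varepsilon_i)_{i\in T}\big),\qquad T=\mathbb Z^\kappa\cup\{*\}.
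$$

We treat $\varepsilon_*$ as one more innovation, which happens not to occur in (1). This removes the need for a uniqueness theorem.

For $i\in T$, let $\xi^i$, $X^i$ and $S_I^i$ be obtained from $\xi$, $X$ and $S_I$ by replacing $\varepsilon_i$ with an independent copy. The pair $(X^i,\xi^i)$ has the law of $(X,\xi)$, so it also satisfies (1).

### 4.2 Resampling lemma

**Lemma 1.** *Under (H₁), (H₂) and (H₃),*

$$
\sum_{i\in T}\|S_I-S_I^i\|_\infty^2\le\sigma^2,\qquad\text{where }\ \sigma=\frac{\eta}{1-\rho}\,n_{\bar{\mathcal B}}V_\infty\sqrt n .
$$

*Proof.* Fix $m<\infty$ and a finite set $J\subset T$. The fields $\xi$ and $\xi^i$ agree away from $i$. Hence (1), (H₁) and (H₂) give

$$
\|X_t-X_t^i\|_m\le\sum_{s\in\mathcal B}\lambda_s\|X_{t+s}-X_{t+s}^i\|_m+\eta V_\infty\mathbf 1_{\{t=i\}}. \tag{3}
$$

Let $|\cdot|$ be the Euclidean norm on $\mathbb R^J$. Define vectors $v_z\in\mathbb R^J$ and a number $M$ by

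$$
v_z(i)=\sum_{t\in I+z}\|X_t-X_t^i\|_m,\qquad M=\sup_{z\in\mathbb Z^\kappa}|v_z| .
$$

Since $v_z(i)\le2n\|X_0\|_m$ and $J$ is finite, $M$ is finite. Summing (3) over $t\in I+z$ gives, coordinate by coordinate,

$$
0\le v_z\le\sum_{s\in\mathcal B}\lambda_sv_{z+s}+\eta V_\infty\mathbf 1_{I+z}.
$$

The indicator vector has norm at most $\sqrt n$. Taking norms and then the supremum over $z$, we get

$$
M\le\rho M+\eta V_\infty\sqrt n ,
$$

that is, $n_{\bar{\mathcal B}}M\le\sigma$. On the other hand, (H₃) gives

$$
\|S_I-S_I^i\|_m\le\sum_{z\in\bar{\mathcal B}}v_z(i),\qquad i\in J. \tag{4}
$$

Therefore $\sum_{i\in J}\|S_I-S_I^i\|_m^2\le(n_{\bar{\mathcal B}}M)^2\le\sigma^2$. Let $m\to\infty$, and then let $J$ increase to $T$. ∎

## 5 Deviation inequality for $S_I$

### 5.1 Concentration

**Theorem 3.** *Under (H₁), (H₂) and (H₃), both inequalities in (2) hold for $Z=S_I$, with $\sigma$ as in Lemma 1. In particular, for every $u>0$,*

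$$
\mathbb P(|S_I-\mathbb ES_I|\ge u)\le2\exp\left(\frac{-2(1-\rho)^2u^2}{n\,n_{\bar{\mathcal B}}^2\,\eta^2V_\infty^2}\right).
$$

*Proof.* Combine Lemma 1 with Theorem 1. ∎

Since $\eta<1-\rho$, Theorem 2 follows.

**Remark 2.** The constant in the exponential moment bound is optimal. Take the bounded solution of $X_t=\sum_s\lambda_sX_{t+s}+\eta\varepsilon_t$ with $\varepsilon_t$ uniform on $\{\pm V_\infty/2\}$, and let $\Phi$ be the sum of its arguments. The summands of $S_I$ form a moving average of $\xi$, with non-negative coefficients of total $n_{\bar{\mathcal B}}\eta/(1-\rho)$. Summing their covariances gives $\operatorname{Var}S_I\sim\sigma^2/4$ along growing cubes $I$. The first inequality in (2) forces $\operatorname{Var}Z\le\sigma^2/4$, so $\sigma$ cannot be replaced by $c\sigma$ with $c<1$.

### 5.2 The bounds of Garnier and Langhendries

The main result of [GL] has a simplified form (their Theorem 2) and a detailed form (their Theorem 7). We first obtain the simplified form, with explicit constants.

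**Corollary 1.** *Assume (H₁), (H₂), (H₃) and $n\ge2$. Put $b=\max(n_{\mathcal B},n_{\bar{\mathcal B}})$, $A=C=1$ and $B=\max(V_\infty^2,3)$. For every positive $u\ge Cb\rho$,*

$$
\mathbb P(|S_I-\mathbb ES_I|\ge u)\le2\exp\left(\frac{-2(u-Cb\rho)^2}{n\,b^6\left(A\rho^2+\frac{B\,u^2\ln n}{\max(1,\,u^2\ln n)}\right)}\right).
$$

*Proof.* If $u^2\ln n\ge1$, the denominator is at least $n\,n_{\bar{\mathcal B}}^2V_\infty^2$, and Theorem 2 applies. Otherwise the exponent has absolute value at most $2/(3n\ln n)<\ln2$, so the right-hand side exceeds $1$. ∎

The detailed form involves the cardinalities $N_1,N_2$ of two neighborhoods of $I$. We only use that both are at least $n$.

**Corollary 2.** *Assume (H₁), (H₂) and (H₃). Let $d\in\mathbb N$, $a=2n\,n_{\bar{\mathcal B}}\rho^{d+1}V_\infty$ and $g\ge\eta/(1-\rho)$. For every positive $u\ge a$,*

$$
\mathbb P(|S_I-\mathbb ES_I|\ge u)\le2\exp\left(\frac{-2(u-a)^2}{(n_{\bar{\mathcal B}}V_\infty)^2\big(N_1(n_{\bar{\mathcal B}}\rho^{d+1})^2+N_2\,g^2\big)}\right). \tag{5}
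$$

*Proof.* The denominator is at least $\sigma^2$, and $(u-a)^2\le u^2$. Apply Theorem 3. ∎

**Remark 3.** Theorem 7 of [GL], with the denominator it inherits from their Theorem 6, is (5) with $g=g_d:=n_{\mathcal B}\,\kappa\,\Upsilon_{\kappa,\rho}(d)$, for an explicit function $\Upsilon_{\kappa,\rho}\ge0$. This factor accounts for the shells $c=1,\dots,d$ around a resampled site. The proof of their Lemma 6 omits the central site $c=0$, which contributes $\rho^0=1$. The corrected value is thus $g=1+g_d$, and Corollary 2 covers it for all parameters.

Corollary 2 also gives the uncorrected statement whenever $g_d\ge\eta/(1-\rho)$. This includes all cases with $\kappa=1$, where their definition gives $\Upsilon_{1,\rho}\ge1$ (with $0^0=1$).

For $\kappa\ge2$, the uncorrected statement is false in general. Take $\varepsilon_t$ uniform on $\{\pm1\}$, $F(x,e)=e/2$, $\bar{\mathcal B}=\{0\}$ and $\Phi(x)=x$. The hypotheses hold with $\eta=1/2$, $V_\infty=2$ and any $\rho\in(0,1/2)$, and $\mathbb P(|S_I|\ge n/2)=2^{1-n}$. By its definition,

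$$
\Upsilon_{\kappa,\rho}(d)\le\frac{(\kappa-1)!}{\ln(1/\rho)^\kappa}+\left(\frac{\kappa-1}{\ln(1/\rho)}\right)^{\kappa-1}.
$$

So, with $g=g_d$ and $u=n/2$, the right-hand side of (5) tends to $0$ as $\rho\to0$, while the left-hand side stays fixed. The same example shows that Corollary 1 needs $n\ge2$, whatever the constants $A,B,C$.

## A Proof of Theorem 1

Number the variables $\zeta_1,\zeta_2,\dots$, and put $c_k=\|Z-Z^k\|_\infty$. Write $Z_k=\mathbb E[Z\mid\zeta_1,\dots,\zeta_k]=f_k(\zeta_1,\dots,\zeta_k)$, and let $\zeta_k'$ be the copy used in $Z^k$. Integrating $|Z-Z^k|\le c_k$ over $(\zeta_j)_{j>k}$ gives, almost surely,

$$
|f_k(\zeta_1,\dots,\zeta_{k-1},\zeta_k)-f_k(\zeta_1,\dots,\zeta_{k-1},\zeta'_k)|\le c_k .
$$

So, given $\zeta_1,\dots,\zeta_{k-1}$, two independent draws of $Z_k$ differ by at most $c_k$. The conditional law of $Z_k$ is therefore supported in an interval of length $c_k$, and its mean is $Z_{k-1}$.

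Hoeffding's lemma [Boucheron et al., 2013, Lemma 2.2] states that a centered variable $D$ lying in an interval of length $c$ satisfies $\mathbb Ee^{\theta D}\le e^{\theta^2c^2/8}$. Successive conditioning gives $\mathbb Ee^{\theta(Z_k-\mathbb EZ)}\le e^{\theta^2\sigma^2/8}$. By martingale convergence $Z_k\to Z$ almost surely, so Fatou's lemma yields the first inequality in (2). Markov's inequality with $\theta=\pm4u/\sigma^2$ yields the second; if $\sigma=0$, let $\theta\to\pm\infty$. ∎

## B One value of $m$ is enough

Keep (H₂), but assume (H₁), (H₃) and $\|X_0\|_m<\infty$ for just one $m\in[1,\infty)$. We show that Lemma 1, and hence Theorem 3, still holds.

Fix $i\in T$ and put $w_t=\|X_t-X^i_t\|$. The variables $W=(X,\xi)$ and $W^i=(X^i,\xi^i)$ form an exchangeable pair. Let $G$ be an event defined symmetrically in $W$ and $W^i$. Then the variable equal to $W^i$ on $G$ and to $W$ elsewhere has the law of $W$. Applying (H₁) to it and to $W$, and using (H₂) in its almost sure form, we get

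$$
\|w_t\mathbf 1_G\|_m\le\sum_s\lambda_s\|w_{t+s}\mathbf 1_G\|_m+\eta V_\infty\mathbf 1_{\{t=i\}}\mathbb P(G)^{1/m}.
$$

For rationals $q_s\ge0$, this forces the symmetric event

$$
G=\Big\{w_{t+s}\le q_s\text{ for all }s\in\mathcal B,\quad w_t>\sum_s\lambda_sq_s+\eta V_\infty\mathbf 1_{\{t=i\}}\Big\}
$$

to be null. Taking the union over $(q_s)$ shows that, almost surely,

$$
w_t\le\sum_s\lambda_sw_{t+s}+\eta V_\infty\mathbf 1_{\{t=i\}}. \tag{6}
$$

The same argument with (H₃) gives $|S_I-S_I^i|\le\sum_{t\in I}\sum_{z\in\bar{\mathcal B}}w_{t+z}$ almost surely. Thus (3) and (4) hold for every exponent.

It remains to check that $M$ is finite for every exponent. Iterating (6) $k$ times gives $w_t\le\eta V_\infty/(1-\rho)+R_k$, where $R_k\ge0$ and $\mathbb ER_k\le2\rho^k\|X_0\|_1$. Letting $k\to\infty$ gives $w_t\le\eta V_\infty/(1-\rho)$ almost surely, so $M<\infty$. ∎
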